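\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cO}{\mathcal O}
\newcommand{\e}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title[Control at fertile ages]{Null Controllability of Size-Age Dependent Populations
at Fertile Ages: the Role of Singularities of the Fertility}
\author{Claude}
\date{Autonomous unpublished manuscript}

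\begin{document}

\begin{abstract}
We study a linear population model structured by age, size and space, in which the size
of a newborn is random and independent of its mother. The control is localized in the
three variables. Individuals may reproduce before meeting it, or never meet it. We show
that null controllability then depends on the singularities of the net fertility, and
not only on its support. If the net fertility has a jump or a power singularity in the
control region, and the maternity function has bounded variation, the system is null
controllable. We find the minimal time when the growth time is finite and the fertility
is nowhere rougher than at that singularity. If the net fertility is analytic near an
interior control region, and the control misses an open part of the habitat, then under
a non-resonance condition and a support condition no positive population can be steered
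to zero in any time. For an explicit model with Gompertz mortality and von Bertalanffy
growth, null controllability holds exactly when the ratio of the two rates is rational.
For the diffusive Lotka--McKendrick equation with piecewise analytic non-resonant net
fertility, we give a necessary and sufficient condition on interior age windows whose
endpoints are not singular.
\end{abstract}

\maketitle

\begin{center}
Keywords: population dynamics, null controllability, minimal time, quasi-analyticity.
\smallbreak
AMS subject classifications: 93B05, 93C20, 92D25.
\end{center}

\section*{Introduction}

Populations structured by age, size and position are described by a transport-diffusion
equation coupled with a nonlocal birth law \cite{Webb}. When the control acts on a small
part of the habitat and on a window of positive ages, the null controllability theorems
of \cite{MTZ,MTZ2,SB,Sim} rely on one mechanism: every newborn is removed before it can
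reproduce. The window must therefore begin before the first fertile age. With a size
structure, no newborn may pass beside the control region and become fertile. Under these
conditions Simpor\'e \cite{Sim} bounded the control time for two birth laws, with random
and with inherited size, and raised the question of how the birth law affects
controllability.

We consider what happens when these conditions are dropped. Births can then no longer be
prevented, and they have to be cancelled by the control. As in the null controllability
results just quoted, no sign is imposed on the state, which may be read as a deviation
from a reference population. We find that a singularity of the fertility in the control
region makes this cancellation possible, and that an analytic non-resonant fertility
forbids it.

The paper has three parts. The first treats the size-age model with random size at
birth. The second treats the Lotka--McKendrick equation and the model with inherited
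size. The third is an appendix with two technical proofs.

\section{Size-age model with random size at birth}

\subsection{Presentation of the model, assumptions and notation}

Let $\Omega\subset\R^n$ be a smooth bounded connected open set. Let
$L=\sum_{i,j}\partial_{x_i}(d_{ij}\partial_{x_j})$, with $(d_{ij})$ symmetric, uniformly
elliptic and of class $C^2(\overline\Omega)$, under the conormal Neumann condition. Fix a
nonempty open set $\omega\subset\Omega$, ages $0\le a_1<a_2\le A$ and sizes
$0\le s_1<s_2\le S$. The density $y(x,a,s,t)$ solves
\begin{equation}\label{sys}
\left\{
\begin{aligned}
&\partial_ty+\partial_ay+\partial_s(g(s)y)-Ly+(\mu_1(a)+\mu_2(s))y
   =\one_{\omega\times(a_1,a_2)\times(s_1,s_2)}u,\\
&y(x,0,s,t)=\kappa(s)N(x,t),\qquad
  N(x,t)=\int_0^A\!\!\int_0^S\beta(a,\hat s)\,y(x,a,\hat s,t)\,d\hat s\,da,\\
&y(x,a,0,t)=0,\qquad y(\cdot,0)=y_0\in L^2(\Omega\times(0,A)\times(0,S)).
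\end{aligned}\right.
\end{equation}
This is the probabilistic model of \cite{Sim} with the kernel $\beta(a,\hat s)\kappa(s)$.
It is \emph{null controllable in time $T$} if for each $y_0$ some square integrable $u$
gives $y(T)=0$. We write $\Omega'=\Omega\setminus\overline\omega$.

\begin{assumptions} The following hold throughout.
\begin{itemize}
\item[\bf(H1)] $0\le\mu_1\in L^1_{loc}([0,A))$ and $0\le\mu_2\in L^1_{loc}([0,S))$.
\item[\bf(H2)] $g\in C^1([0,S])$ and $g>0$ on $[0,S)$.
\item[\bf(H3)] $\beta\geq0$ is bounded and measurable, and $\kappa\in L^2(0,S)$ is a
probability density.
\end{itemize}
\end{assumptions}

We measure size by the growth time $\sigma=G(s)=\int_0^sdr/g(r)$, and set
\[
\Sigma=G(S)\in(0,\infty],\qquad S_1^*=G(s_1),\qquad S_2^*=\int_{s_2}^S\frac{dr}{g(r)} .
\]
The pair $z=(a,\sigma)$ moves with velocity $\e=(1,1)$ in $D=(0,A)\times(0,\Sigma)$. The
control region is $\cO=(a_1,a_2)\times(G(s_1),G(s_2))$. The survival factor $\pi$, the
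\emph{net fertility} $f$ and the \emph{maternity function} $k$ are
\[
\pi=\exp\Big(-\int_0^a\mu_1-\int_0^s\frac{\mu_2}{g}\Big),\qquad f=\beta\pi,\qquad
k(a)=\int_0^\Sigma f(a,a+\rho)\,\tilde\kappa(\rho)\,d\rho ,
\]
where $\tilde\kappa=g\kappa/\pi(0,\cdot)$. We regard $f$ and $\tilde\kappa$ as functions
of $z$ and $\sigma$, extended by zero. Thus $k(a)\le\|\beta\|_\infty$ is the expected
rate at which a newborn will give birth at age $a$.

From now on we identify $y$ with the normalized density $gy/\pi$, and likewise for $u$.
Then $L^2((0,A)\times(0,S))$ becomes $H=L^2(D;\pi^2g^{-1}dz)$. On $H$ we define
\[
(\T_t\psi)(z)=\psi(z-t\e),\qquad C\psi=\int_Df\psi\,dz ,
\]
with $\psi=0$ outside $D$. The quantity $C\T_\tau\psi=\int_Df(z+\tau\e)\psi(z)\,dz$ is the
birth rate which the individuals of the profile $\psi$ will have after a time $\tau$.

\begin{definition}
A point $z_*$ is a \emph{break of order} $m\in[0,\infty)$ if, near $z_*$,
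\[
f=f_0+|r|^m\one_{\{\pm r>0\}}f_1,\qquad f_0,f_1\in C^\infty,\quad f_1(z_*)\ne0,
\]
for one choice of sign. Here $r=r(z)$ is defined by $z-r\e\in\Gamma$, and $\Gamma$ is a
smooth curve through $z_*$ transversal to $\e$.

A profile $\psi\in H$ is \emph{dormant} if $C\T_\tau\psi=0$ for all small $\tau\ge0$, but
not for all $\tau\ge0$.
\end{definition}

A jump of the fertility at a given age or size is a break of order $0$. A corner is a
break of order $1$.

\subsection{Main results and comments}

\subsubsection{Main results}

\begin{theorem}\label{th1}
Assume that $k$ has bounded variation and that $\cO$ contains a break of order $m$.
\begin{enumerate}
\item System \eqref{sys} is null controllable in every time $T>(\lceil m\rceil+2)A$.
\item Assume moreover that $\Sigma<\infty$ and that
\begin{equation}\label{R}
t\mapsto C\T_t\psi\quad\text{belongs to }H^{m+1}_{loc}(0,\infty)
\text{ for every }\psi\in H .
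\end{equation}
Then \eqref{sys} is null controllable for $T>T_*$ and is not for $T<T_*$, where
\[
T_*=\min\big\{A,\ \Sigma,\ \max\{a_1+S_2^*,\ A-a_2+S_1^*\}\big\}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th2}
Let $\Omega'\ne\emptyset$, $0<a_1<a_2<A$ and $0<s_1<s_2<S$. Assume that:
\begin{itemize}
\item[(a)] for some open set $V$ with $\overline\cO\subset V\Subset D$, the function $f$
is real analytic near $\overline V$ and $L^2(V)$ contains no dormant profile;
\item[(b)] $k\not\equiv0$, and $f=0$ for $a>\bar a:=\max\supp k$.
\end{itemize}
If a solution of \eqref{sys} satisfies $y(T)=0$ for some $T$ and some control, then
$N\equiv0$ on $[0,T]$ and
\[
C\T_\tau y_0=0\quad\text{a.e. in }\Omega',\text{ for all }\tau\ge0 .
\]
In particular, no almost everywhere positive $y_0$ can be steered to zero in any time.
\end{theorem}

\begin{theorem}\label{th3}
Let $\Omega'\neq\emptyset$, $0\le\hat a<a_1<a_2<\bar a<A$ and $0<s_1<s_2<S$. Consider
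\[
\beta=\beta_0\one_{(\hat a,\bar a)}(a),\qquad
\mu_1=c_1e^{\gamma_1a}\ \text{ on }(0,\bar a),\qquad
g=\gamma_2(S-s),\qquad \mu_2=\frac{c_2}{S-s},
\]
with positive constants $\beta_0,c_1,c_2,\gamma_1,\gamma_2$. Then \eqref{sys} is null
controllable in some time if and only if $\gamma_1/\gamma_2$ is rational. If
$\gamma_1/\gamma_2=p/q$ with positive integers $p,q$, every $T>(q+2)A$ suffices. If the
ratio is irrational, no almost everywhere positive datum can be steered to zero.
\end{theorem}

\subsubsection{Comments}

\textbf{On the hypotheses.} Condition \eqref{R} expresses that $f$ is nowhere rougher
than at the break. For an integer $m$, it holds if the $m$-th derivative of $f$ along the
characteristics, continued past their exit from $D$, has uniformly bounded variation.
This follows from Young's inequality on each characteristic, because the weight of $H$ is
bounded below on $\{z\in D:z+\delta\e\in D\}$ for each $\delta>0$. Since $\pi$ is
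monotone, both \eqref{R} with $m=0$ and $k\in BV$ hold when $\beta$ has uniformly bounded
variation along the characteristics.

An example with continuous fertility is $\beta=(a-\hat a)_+(\bar a-a)_+$, with $g=1$,
$\mu_2=2/(S-s)$ and $\mu_1$ smooth on $[0,A)$. If $\hat a<a_1<\bar a<a_2$, Theorem
\ref{th1}(2) applies with $m=1$, although individuals reproduce before they reach the
control.

Hypothesis (b) says that the oldest fertile age is reached by actual newborns. The
absence of dormant profiles is our non-resonance condition. It cannot be removed, and
neither can the condition $\Omega'\ne\emptyset$; see Remark \ref{sharp}.

\smallbreak
\textbf{Related works.} Controls localized in space but acting on all ages were treated
by Ainseba and Ani\c{t}a \cite{AA} and by Hegoburu and Tucsnak \cite{HT}. Maity, Tucsnak
and Zuazua \cite{MTZ} localized the control in age. They obtained null controllability
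for $T>a_1+A-a_2$, provided that $a_1$ is smaller than the first fertile age $\hat a$.
This hypothesis is kept in the abstract theory of \cite{MTZ2} and in the size-structured
results of \cite{SB,Sim}. For general continuous kernels, \cite{Sim} also requires
$S_1^*<\min\{a_2,\hat a\}$ and $a_1+S_2^*<\min\{a_2,\hat a\}$, and gives the sufficient
time
\[
A-a_2+\max\{a_1+S_2^*,S_1^*\}+\max\{S_1^*,S_2^*\}\ \ge\ (a_1+S_2^*)+(A-a_2+S_1^*).
\]
Without diffusion and size, Olive \cite{Olive} recently treated an arbitrary age band and
found the minimal time under the Fattorini--Hautus test. The obstruction in Theorem
\ref{th2} is not detected by that test. It is closer in spirit to the lack of
controllability to rest of heat equations with memory \cite{IP,CZZ}.

\subsubsection{The main novelties}
\begin{itemize}
\item Theorem \ref{th1} needs none of the three geometric conditions of \cite{Sim}. In
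its second part, the sum displayed above is replaced by a maximum, and the time is exact.
\item The lower bound $T_*$ holds for every birth law. So in the setting of Theorem
\ref{th1}(2), a random size at birth is never slower to control than an inherited size.
The upper bounds in \cite{Sim} suggested the opposite.
\item Theorems \ref{th2} and \ref{th3} show that no criterion involving only the control
region, the growth rate and the support of the fertility can decide null controllability.
\end{itemize}

\subsubsection{A sketch of the proofs}
We work on the state equation and do not use the adjoint system. For the positive
results, we switch off the inflow of newborns by hand. We then repair the birth law with
an auxiliary population which the control creates without causing any birth. This follows
the pattern of the fictitious control method \cite{CL}.

For Theorem \ref{th2}, we study the births predicted for time $\tau$ from the state at
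time $t$. Once births have stopped, this function of two times vanishes on the diagonal.
A quasi-analyticity argument shows that it then vanishes identically in $\Omega'$.
Titchmarsh's theorem implies that births had already stopped earlier.

\subsubsection{Outline}
Subsection \ref{sg} sets up the semigroup formulation. Subsections \ref{p1}, \ref{p2} and
\ref{p3} prove the three theorems. Propositions \ref{inv} and \ref{two} are proved in the
Appendix.

\subsection{Semigroup setting}\label{sg}

Let $E=L^2(\Omega)$, with norm $\|\cdot\|$, and let $K=L^2(\Omega;H)=E\otimes H$. Bounded
operators between Hilbert spaces extend to tensor products, and we use the same letter
for the extension. Operators acting on different factors commute. The family $\T_t$ is a
$C_0$-semigroup on $H$, with $\|\T_t\|\le e^{t\|g'\|_\infty/2}$ and $\T_t=0$ for
$t\ge A$. The functional $C$ is bounded.

The normalized equation is $\partial_ty+\e\cdot\nabla_zy-Ly=u$, where $u\in L^2(0,T;K)$
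vanishes outside $\omega\times\cO$. Given $N\in L^2(0,T;E)$, we call
\begin{equation}\label{traj}
y(t)=e^{tL}\T_ty_0+\one_{\{a<t\}}\tilde\kappa(\sigma-a)\,e^{aL}N(t-a)
+\int_0^te^{(t-r)L}\T_{t-r}u(r)\,dr
\end{equation}
a \emph{trajectory with inflow $N$}. It belongs to $C([0,T];K)$, and it solves
\eqref{sys} when $N=Cy$. This last condition is a Volterra equation with bounded kernel
$k(a)e^{aL}$ and continuous forcing. It has a unique solution, which is continuous. A
trajectory with $y_0=0$ and $N=0$ will be called a \emph{corrector}.

We need two facts on the heat equation. For every nonempty open $\omega_0\subset\Omega$
and every $\delta>0$ there is $c>0$ such that, for all $w\in E$,
\begin{align}
\|e^{\delta L}w\|^2&\le c\int_0^\delta\|e^{tL}w\|_{L^2(\omega_0)}^2dt,\label{obs}\\
\|e^{\delta L}w\|^2&\le c\,\|e^{\delta L}w\|_{L^2(\omega_0)}\,\|w\|.\label{interp}
\end{align}
The first follows from \cite[Theorem 2]{BM}. The second is of the type introduced in
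\cite{PW}. To obtain it, let $\Pi_\lambda$ be the spectral projector of $-L$ on
$[0,\lambda]$. By \cite[Theorem 1]{BM},
$\|\Pi_\lambda v\|\le ce^{c\sqrt\lambda}\|\Pi_\lambda v\|_{L^2(\omega_0)}$. For
$v=e^{\delta L}w$ this gives
\[
\|v\|\le c_\delta\big(e^{\delta\lambda/2}\|v\|_{L^2(\omega_0)}
+e^{-\delta\lambda/2}\|w\|\big)\qquad(\lambda\geq0),
\]
and we optimize in $\lambda$. In particular, $e^{\delta L}w=0$ in $\omega_0$ implies
$w=0$.

A \emph{steered flow} is a family of bounded operators on $E$ of the form
\[
W(t)w=e^{tL}W(0)w+\int_0^te^{(t-r)L}(Uw)(r)\,dr,\qquad
U\in\mathcal L\big(E,L^2((0,T)\times\omega)\big).
\]
By \eqref{obs} and duality, for each $\eps>0$ there is a steered flow $\Theta$ with
$\Theta(0)=I$ which vanishes, together with its control, for $t\ge\eps$. For $t_0\geq0$
we set
\begin{equation}\label{on}
W_{t_0}(t)=\one_{\{t\ge t_0\}}\big(e^{(t-t_0)L}-\Theta(t-t_0)\big)e^{t_0L}.
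\end{equation}
This steered flow vanishes up to time $t_0$ and equals $e^{tL}$ from time $t_0+\eps$ on.
Its control acts only between these times.

Correctors will be built as follows. Let $W$ be a steered flow vanishing on $[0,t_0]$,
and let $\psi\in K$. Suppose that $\T_{t-t_0}\psi$ vanishes outside $\cO$ at all times
when the control of $W$ acts. Then
\begin{equation}\label{corr}
v(t)=\one_{\{t\ge t_0\}}W(t)\T_{t-t_0}\psi\quad\text{is a corrector,}
\end{equation}
with control $u(t)=\one_{\{t\ge t_0\}}\T_{t-t_0}(U\psi)(t)$.

\subsection{Proof of Theorem \ref{th1}}\label{p1}

\subsubsection{Necessary propositions}
Given $y_0\in K$, let $b\in C([0,\infty);E)$ solve the renewal equation without
diffusion, $b(t)=C\T_ty_0+(k*b)(t)$. Let $0<t_1<t_2$, and let $\chi$ be smooth, equal to
$1$ on $[0,t_1]$ and to $0$ on $[t_2,\infty)$. Put
\[
y^\chi(t)=\T_ty_0+\one_{\{a<t\}}\tilde\kappa(\sigma-a)(\chi b)(t-a),\qquad
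F=\chi b-Cy^\chi .
\]
Then $e^{tL}y^\chi$ is a trajectory with inflow $e^{tL}\chi b$ and no control. For
$t\ge t_2$ we have $y^\chi(t)=\T_{t-t_2}y^\chi(t_2)$, which vanishes for $t\geq t_2+A$.
By the definition of $F$,
\begin{equation}\label{repair}
\text{if $v$ is a corrector with $Cv=e^{tL}F$, then $e^{tL}y^\chi+v$ solves \eqref{sys}.}
\end{equation}

\begin{proposition}\label{cut}
The function $F$ is supported in $[t_1,t_2+A]$. Suppose that $k\in BV$. Then
$F\in H^j(\R;E)$ for every integer $j\geq0$ with $jA<t_1$. If in addition \eqref{R}
holds, then $F\in H^{m+1}(\R;E)$ for every $t_1>0$.
\end{proposition}

\begin{proof}
We have $Cy^\chi=C\T_ty_0+k*(\chi b)$. Hence
\begin{equation}\label{Fid}
b=Cy^\chi+k*((1-\chi)b),\qquad F=k*((1-\chi)b)-(1-\chi)b .
\end{equation}
So $F=0$ on $[0,t_1]$, and $F=0$ after $t_2+A$ by its definition. By \eqref{Fid}, it
suffices to prove the stated regularity for $b$ near $[t_1,\infty)$.

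Convolution with $k\in BV$ gains one derivative. Since
$b(t)=\int_0^Ak(a)b(t-a)\,da$ for $t>A$, induction gives
$b\in H^j_{loc}((jA,\infty);E)$.

Assume \eqref{R}. By the closed graph theorem it also holds for $\psi\in K$, with values
in $E$. So $Cy^\chi\in H^{m+1}_{loc}((t_2,\infty);E)$. If
$b\in H^r_{loc}((0,\infty);E)$, the first identity in \eqref{Fid} gives
$b\in H^{\min\{r+1,m+1\}}_{loc}((t_2,\infty);E)$. Now $b$ does not depend on $\chi$, and
$t_2>0$ is arbitrary. Iterating from $r=0$ gives $b\in H^{m+1}_{loc}((0,\infty);E)$.
\end{proof}

Near a break, the birth rate can be prescribed freely for a short time.

\begin{proposition}\label{inv}
Let $\cO$ contain a break of order $m$. For each small $\eps>0$ there is a bounded linear
map $\mathcal R:H^{m+1}(0,3\eps)\to H$ such that, for all $\phi$ and all
$t\in[0,3\eps]$, the profile $\T_t\mathcal R\phi$ is supported in $\cO$ and
$C\T_t\mathcal R\phi=\phi(t)$.
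\end{proposition}

The proof is in the Appendix.

\begin{proposition}\label{act}
Let $\cO$ contain a break of order $m$. Let $W$ be a steered flow, and let
$\phi\in H^{m+1}(\R;E)$ have compact support in $(0,T)$. Then there is a corrector $v$
with $v(T)=0$ and $Cv(t)=W(t)\phi(t)$ on $[0,T]$.
\end{proposition}

\begin{proof}
Take $\eps$ small. By a partition of unity we may assume that
$\supp\phi\subset[t_0+\eps,t_0+2\eps]$, where $0\le t_0\le T-3\eps$. Define
\[
\widetilde W(t)=
\begin{cases}
0,&t\le t_0,\\
W(t)-\Theta(t-t_0)W(t_0),&t_0\le t\le t_0+2\eps,\\
\Theta(t-t_0-2\eps)W(t_0+2\eps),&t\ge t_0+2\eps .
\end{cases}
\]
This steered flow equals $W$ on $\supp\phi$. It vanishes, with its control, outside
$(t_0,t_0+3\eps)$. Let $\psi=\mathcal R[\phi(t_0+\cdot)]\in K$. By \eqref{corr},
$v=\one_{\{t\geq t_0\}}\widetilde W(t)\T_{t-t_0}\psi$ is a corrector. It satisfies
$v(T)=0$ and $Cv=\widetilde W\phi=W\phi$.
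\end{proof}

\subsubsection{End of the proof}

\textbf{Step 1: part (1).} Choose $(\lceil m\rceil+1)A<t_1<t_2<T-A$. By Proposition
\ref{cut}, $F$ belongs to $H^{m+1}(\R;E)$ and has compact support in $(0,T)$. We apply
Proposition \ref{act} with $W=e^{tL}$ and $\phi=F$, and conclude by \eqref{repair}.

\smallbreak
\textbf{Step 2: segments which miss $\cO$.} Let $\Sigma<\infty$, and suppose that
$(a,\sigma)+[0,\ell]\e\subset\overline D\setminus\cO$. We claim that $\ell\le T_*$.
Clearly $\ell\le\min\{A,\Sigma\}$. The three intervals
\[
[0,\ell],\qquad(a_1-a,\ a_2-a),\qquad(S_1^*-\sigma,\ \Sigma-S_2^*-\sigma)
\]
have no common point, so two of them are disjoint. If the first is one of these two, then
$\ell\le\max\{a_1,A-a_2,S_1^*,S_2^*\}$. Otherwise $a\ge a_2-S_1^*$ or
$\sigma\ge\Sigma-S_2^*-a_1$, which gives $\ell\le A-a_2+S_1^*$ or $\ell\le a_1+S_2^*$.
This proves the claim.

\smallbreak
\textbf{Step 3: the lower bound.} Let $T<T_*$. The difference $\sigma-a$ is constant on
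characteristics, and on $\cO$ it lies in $(S_1^*-a_2,\ \Sigma-S_2^*-a_1)$. Consider the
points $z\in(0,A-T)\times(0,\Sigma-T)$ close to $(A-T,0)$ if $T<A-a_2+S_1^*$, and close to
$(0,\Sigma-T)$ otherwise. Their characteristics miss $\cO$. So \eqref{traj} gives
$y(T)(z+T\e)=e^{TL}y_0(z)$ on an open set of $z$, whatever $u$ and $N$ are. Since
$e^{TL}$ is injective, null controllability fails.

\smallbreak
\textbf{Step 4: the upper bound.} Let $T>T_*$. Choose $\delta>0$ with $T-4\delta>T_*$,
and take $t_2=\delta$. The set $Z=\{z\in\overline D:z+(T-2\delta)\e\in\overline D\}$ is
compact. By Step 2, for each $z\in Z$ there is $t\in[2\delta,T-2\delta]$ with
$z+(t-\delta)\e\in\cO$. As $\cO$ is open, there are $\eps\in(0,\delta)$, a finite Borel
partition $Z=\bigcup_iZ_i$ and times $r_i\in[2\delta,T-2\delta]$ such that
\[
Z_i+(t-\delta)\e\subset\cO\qquad\text{for }r_i\le t\le r_i+\eps .
\]
With $\psi_i=\one_{Z_i}y^\chi(\delta)$ and the flows \eqref{on}, set
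\[
y^1(t)=e^{tL}y^\chi(t)-\sum_iW_{r_i}(t)\T_{t-\delta}\psi_i .
\]
By \eqref{corr}, this is a trajectory starting from $y_0$ with inflow $e^{tL}\chi b$. For
$t\ge T-\delta$ it equals $e^{tL}\T_{t-\delta}\one_{D\setminus Z}y^\chi(\delta)=0$. Its
defect in the birth law is
\begin{equation}\label{defect}
e^{tL}\chi b-Cy^1=e^{tL}F+\sum_iW_{r_i}F_i,\qquad F_i(t)=C\T_{t-\delta}\psi_i .
\end{equation}
By Proposition \ref{cut} and \eqref{R}, we have $F\in H^{m+1}(\R;E)$ and
$F_i\in H^{m+1}_{loc}((\delta,\infty);E)$.

We make two smooth truncations which leave \eqref{defect} unchanged. Since $W_{r_i}=0$ on
$[0,2\delta]$, we may assume that $F_i=0$ near $[0,\delta]$. Since the left side vanishes
for $t\ge T-\delta$, we may multiply $F$ and all the $F_i$ by one cutoff, equal to $1$ on
$[0,T-\delta]$ and to $0$ near $[T,\infty)$. Proposition \ref{act} now applies to each
term. It gives a corrector $v$ such that $v(T)=0$ and $Cv$ equals \eqref{defect}. Then
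$y^1+v$ solves \eqref{sys} and vanishes at time $T$. \qed

\subsection{Proof of Theorem \ref{th2}}\label{p2}

\subsubsection{Necessary propositions}
The main tool is the following uniqueness result, proved in the Appendix. The function
$h$ is only assumed continuous, because it will contain the births of all individuals far
from the control.

\begin{proposition}\label{two}
Let $\Omega'\neq\emptyset$, $h\in C([0,\eta];E)$ and $\Psi:[0,\eta]^2\to E$. Suppose that
all the derivatives $\partial_\tau^j\Psi(\tau,t)$ are continuous and satisfy
$\|\partial_\tau^j\Psi\|\le M^{j+1}j!$. Suppose also that, for each $\tau$,
$(\partial_t-L)\Psi(\tau,\cdot)=0$ in $(0,\eta)\times\Omega'$ in the sense of
distributions. Put
\[
\Phi(\tau,t)=\Psi(\tau,t)+e^{tL}h(\tau).
\]
If $\Phi(t,t)=0$ in $\Omega'$ for all $t\in[0,\eta]$, then $\Phi(\tau,t)=0$ in $\Omega'$
for $0\le\tau\le t\le\eta$.
\end{proposition}

\begin{proposition}\label{sterile}
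Assume $\Omega'\neq\emptyset$ and hypothesis (a). Let $y$ be a controlled solution of
\eqref{sys} on $[0,\infty)$ with $N=0$ on $[t_0,\infty)$. Then $C\T_\tau y(t_0)=0$ in
$\Omega'$ for all $\tau\ge0$.
\end{proposition}

\begin{proof}
Fix $\eta>0$ such that $\cO-[0,\eta]\e\subset V$ and $f$ is analytic near
$\overline V+[0,\eta]\e\subset D$.

\smallbreak
\textbf{Step 1: splitting the cohorts.} Let $t_1\ge t_0$. There is no inflow after $t_1$.
Hence, for $0\le t\le\eta$,
\[
y(t_1+t)=\T_t\big(w(t)+e^{tL}\one_{D\setminus V}\,y(t_1)\big),
\]
where
\[
w(t)=e^{tL}\one_Vy(t_1)+\int_0^te^{(t-r)L}\,u(t_1+r)(\cdot+r\e)\,dr .
\]
The function $w$ is continuous with values in $L^2(V;E)$, and it solves the homogeneous
heat equation in $\Omega'$. For $\tau\geq0$ and $0\le t\le\eta$, put
\[
\Psi(\tau,t)=\int_Vf(z+\tau\e)\,w(t)(z)\,dz,\qquad
h(\tau)=C\T_\tau\one_{D\setminus V}\,y(t_1),\qquad
\Phi=\Psi+e^{tL}h .
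\]
Then
\begin{equation}\label{pred}
\Phi(\tau,t)=C\T_{\tau-t}\,y(t_1+t)\qquad\text{whenever }t\le\tau .
\end{equation}
In particular $\Phi(t,t)=N(t_1+t)=0$. The bounds on $\partial_\tau^j\Psi$ for
$\tau\le\eta$ follow from the analyticity of $f$. By Proposition \ref{two},
\begin{equation}\label{below}
\Phi(\tau,t)=0\quad\text{in }\Omega'\qquad\text{for }0\le\tau\le t\le\eta .
\end{equation}

\smallbreak
\textbf{Step 2: analyticity in $t$.} Let $0<\eta'<\eta$ and $J=(\eta',\eta)$. Let
$\mathcal F$ be the closure in $L^2(J\times\Omega')$ of the restrictions of the free
solutions $e^{tL}v$, $v\in E$.

Every element of $\mathcal F$ is analytic on $J$ with values in $L^2(\Omega')$. Indeed,
suppose that $e^{tL}v_i$ converges in $L^2(J\times\Omega')$. By \eqref{obs} with
$\omega_0=\Omega'$, the sequence $e^{t'L}v_i$ converges in $E$ for each $t'\in J$. So the
limit is the restriction of a free solution for $t>t'$.

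Consider the closed subspace
\[
\mathcal M=\Big\{\phi\in L^2(V):\ t\mapsto\int_V\phi(z)\,w(t)(z)\,dz\,\Big|_{\Omega'}
\text{ belongs to }\mathcal F\Big\}.
\]
By \eqref{below}, $\mathcal M$ contains $f(\cdot+\tau\e)$ for $0\le\tau\le\eta'$. So any
$\psi\in L^2(V)$ orthogonal to $\mathcal M$ satisfies $C\T_\tau\psi=0$ for these $\tau$.
As $\psi$ is not dormant, $C\T_\tau\psi=0$ for all $\tau\geq0$. Therefore $\mathcal M$
contains $f(\cdot+\tau\e)$ for all $\tau\ge0$.

Since $\eta'$ is arbitrary, $t\mapsto\Phi(\tau,t)|_{\Omega'}$ is analytic on $(0,\eta)$
for every $\tau\ge0$. If $\tau<\eta$, it vanishes identically, by \eqref{below}.

\smallbreak
\textbf{Step 3: conclusion.} Fix $t_*>t_0$ and set
$\phi_*(t)=C\T_{t_*-t}\,y(t)|_{\Omega'}$ for $t_0\le t\le t_*$. Apply Step 2 and
\eqref{pred} with every $t_1\in[t_0,t_*)$ and $\tau=t_*-t_1$. They show that $\phi_*$ is
analytic on $(t_0,t_*)$ and vanishes near $t_*$. By continuity, $\phi_*(t_0)=0$.
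\end{proof}

\subsubsection{End of the proof}
Extend $u$ and $y$ by zero after $T$. Let $t_0\ge0$ be the smallest time such that $N=0$
on $[t_0,\infty)$. Suppose that $t_0>0$, and put $\ell=\min\{t_0,a_1,\bar a\}>0$.

Individuals younger than $\ell$ at time $t_0$ were born after time $0$ and have not met
the control. So by \eqref{traj},
\[
y(t_0)(a,\sigma)=\tilde\kappa(\sigma-a)\,e^{aL}N(t_0-a)\qquad\text{for }a<\ell .
\]
Take $\tau=\bar a-r$ with $0<r<\ell$. By (b), only the ages $a<r$ contribute to
$C\T_\tau y(t_0)$. Proposition \ref{sterile} gives, for every
$\varphi\in C_c^\infty(\Omega')$,
\[
\int_0^rk\big(\bar a-(r-a)\big)\,\big\langle e^{aL}N(t_0-a),\varphi\big\rangle\,da=0,
\qquad0<r<\ell .
\]
Titchmarsh's theorem \cite{Tit} states that if $\phi_1,\phi_2\in L^1(0,\ell)$ and
$\phi_1*\phi_2=0$ on $(0,\ell)$, then $\phi_i=0$ a.e. on $(0,\ell_i)$ for some
$\ell_1+\ell_2\ge\ell$. By the definition of $\bar a$, the function $k(\bar a-\cdot)$
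vanishes a.e. on no interval $(0,\ell_1)$ with $\ell_1>0$. Hence $e^{aL}N(t_0-a)=0$ in
$\Omega'$ for $0<a<\ell$. By \eqref{interp}, $N=0$ on $(t_0-\ell,t_0)$. This contradicts
the choice of $t_0$.

Thus $t_0=0$, and Proposition \ref{sterile} gives $C\T_\tau y_0=0$ in $\Omega'$ for all
$\tau\geq0$. Since $f\ge0$ and $f\not\equiv0$, a positive $y_0$ violates this at
$\tau=0$. \qed

\begin{remark}\label{sharp}
(i) Let $\psi$ be a dormant profile with compact support in $\cO$, and let $w\in E$. For
small $\eps$, the trajectory $\Theta(t)\T_t(w\otimes\psi)$ has no births, so it solves
\eqref{sys}. It vanishes at time $\eps$. For $w=1$ the conclusion of Theorem \ref{th2}
fails.

(ii) Suppose that $k\in BV$, $f\not\equiv0$ in $\cO$ and $T>2A$. If $\omega=\Omega$, the
system is null controllable in time $T$. Indeed, take $A<t_1<t_2<T-A$ and
$\psi\in C_c^\infty(\cO)$ with $C\psi=1$. Then $v=\psi\,e^{tL}F$ is a corrector, and
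\eqref{repair} applies.

(iii) Under the assumptions of (ii), the system is approximately null controllable for
every $\omega$, so it satisfies the Fattorini--Hautus test. To see this, write its
semigroup as $e^{tL}\mathbb S_t$, with $\mathbb S_t$ acting on $H$. By \eqref{interp},
$\one_\omega e^{tL}\one_\cO\mathbb S_t^*\phi=0$ with $t>0$ implies
$\one_\cO\mathbb S_t^*\phi=0$. Hence the closure of the reachable space does not depend
on $\omega$.
\end{remark}

\subsection{Proof of Theorem \ref{th3}}\label{p3}

Here $\Sigma=\infty$ and $S-s=Se^{-\gamma_2\sigma}$. We use the coordinates
\[
\xi=\frac{c_1}{\gamma_1}e^{\gamma_1a},\qquad
\zeta=\frac{c_2}{\gamma_2S}e^{\gamma_2\sigma},
\]
in which $\pi$ is a constant multiple of $e^{-\xi-\zeta}$. Let $\bar\xi$ be the value of
$\xi$ at $\bar a$. For $\hat a<a<\bar a$ and $\tau\ge0$,
\begin{equation}\label{fG}
f(z+\tau\e)=c_0\,e^{-P\xi-Q\zeta}\,\one_{\{\xi<X\}},\qquad
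P=e^{\gamma_1\tau},\quad Q=e^{\gamma_2\tau},\quad X=\bar\xi/P,
\end{equation}
with $c_0>0$. The function $k$ is positive and decreasing on $(\hat a,\bar a)$ and zero
elsewhere. So $k\in BV$ and (b) holds.

\smallbreak
\textbf{Case 1: $\gamma_1/\gamma_2$ is irrational.} Let
$V\Subset(\hat a,\bar a)\times(0,\infty)$ be a rectangle containing $\overline\cO$. Let
$\psi\in L^2(V)$ satisfy $C\T_\tau\psi=0$ for small $\tau\geq0$. By \eqref{fG} and
analytic continuation,
\[
\sum_{i,j\ge0}\frac{(-1)^{i+j}}{i!\,j!}\,e^{(i\gamma_1+j\gamma_2)\tau}
\int_V\xi^i\zeta^j\psi\,dz=0\qquad\text{for all }\tau\in\R .
\]
The series converges absolutely. Its exponents are distinct, and only finitely many lie
below any given bound. Letting $\tau\to-\infty$, we see that the moments vanish one after
another. Polynomials in $(\xi,\zeta)$ are dense in $L^2(V)$, so $\psi=0$. Thus (a) holds,
and Theorem \ref{th2} applies.

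\smallbreak
\textbf{Case 2: $\gamma_1/\gamma_2=p/q$.} Now $P^q=Q^p$. We use this identity to build
dormant profiles with prescribed births. Let $\theta\ge0$ be a nonzero test function of
$\zeta$, and let $v$ be an $E$-valued $H^q$ function of $\xi$. Assume that the product of
their supports is a compact subset of $\cO$. Put $R(\xi)=(\bar\xi/\xi)^{q/p}$, so that
$R(X)=Q$. Define $\psi\in K$ by
\[
\psi\,dz=(\partial_\xi^q-\partial_\zeta^p)
\Big[\sum_{i=0}^{q-1}\varphi_i(\xi)\,\theta^{(i)}(\zeta)\Big]d\xi\,d\zeta,\qquad
\varphi_i=(-1)^i\binom{q-1}{i}R^{q-1-i}v .
\]
Fix $\tau\geq0$. Set $B=\int e^{-Q\zeta}\theta\,d\zeta>0$ and
$\varphi=\sum_iQ^i\varphi_i=(R-Q)^{q-1}v$. Integrating by parts in $\zeta$ and using
$Q^p=P^q$, we get
\[
C\T_\tau\psi=c_0B\int_0^Xe^{-P\xi}\big(\varphi^{(q)}-P^q\varphi\big)d\xi
=c_0Be^{-\bar\xi}\sum_{j=0}^{q-1}P^{q-1-j}\varphi^{(j)}(X).
\]
Since $R(X)=Q$, only the term $j=q-1$ remains. Therefore
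\[
C\T_\tau\psi=c_0Be^{-\bar\xi}\,(q-1)!\,R'(X)^{q-1}\,v(X)\qquad\text{for all }\tau\ge0 .
\]
The factor in front of $v(X)$ is a smooth function of $\tau$ without zeros. Moreover $X$
is the value of $\xi$ at the age $\bar a-\tau$.

Fix $\bar a-a_2<\tau_1<\tau_2<\bar a-a_1$. We have shown that every $\phi\in H^q(\R;E)$
supported in $[\tau_1,\tau_2]$ equals $C\T_\tau\psi$ for all $\tau\geq0$, for some $\psi$
supported in a fixed compact subset of $\cO$.

Let $T>(q+2)A$ and choose $qA<t_1<t_2<T-2A$. By Proposition \ref{cut}, $F\in H^q(\R;E)$
has compact support in $(A,T-A)$. By a partition of unity, $F$ is a finite sum of
functions $F_i\in H^q(\R;E)$ supported in $r_i+[\tau_1,\tau_2]$, with $0<r_i<T-A$. Choose
$\psi_i$ with $C\T_\tau\psi_i=F_i(r_i+\tau)$. For small $\eps\le\tau_1$, \eqref{corr}
shows that
\[
\sum_iW_{r_i}(t)\,\T_{t-r_i}\psi_i
\]
is a corrector. Its birth rate is $\sum_iW_{r_i}F_i=e^{tL}F$, and it vanishes at time $T$
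because $T-r_i>A$. We conclude by \eqref{repair}. \qed

\section{The Lotka--McKendrick model and inherited size}

\subsection{Presentation of the model}
We now remove the size variable and consider the system studied in \cite{MTZ}:
\begin{equation}\label{LM}
\left\{
\begin{aligned}
&\partial_ty+\partial_ay-Ly+\mu_1(a)y=\one_{\omega\times(a_1,a_2)}u,\\
&y(x,0,t)=\int_0^A\beta(a)\,y(x,a,t)\,da,\qquad
 y(\cdot,0)=y_0\in L^2(\Omega\times(0,A)).
\end{aligned}\right.
\end{equation}
Here $\pi(a)=\exp(-\int_0^a\mu_1)$ and $f=k=\beta\pi$, extended by zero to $\R$. A break
at a point $\alpha$ is defined as before, with $r=a-\alpha$.

\begin{assumptions} There are ages $0\le\hat a=\alpha_0<\dots<\alpha_J=\bar a\le A$, with
$J\geq1$, such that:
\begin{itemize}
\item[\bf(H4)] $\supp k=[\hat a,\bar a]$, the function $k$ is real analytic on each
$(\alpha_{j-1},\alpha_j)$, and each $\alpha_j$ is a break of some order $m_j$.
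\item[\bf(H5)] If $\psi\in L^2$ has compact support in one interval
$(\alpha_{j-1},\alpha_j)$ and $\int k(a+\tau)\psi(a)\,da=0$ for all small $\tau\geq0$,
then $\psi=0$.
\end{itemize}
\end{assumptions}

\subsection{Main result and comments}

\begin{theorem}\label{th4}
Assume {\bf(H4)}, {\bf(H5)} and $\Omega'\ne\emptyset$. Let $0<a_1<a_2<A$, with
$a_1,a_2\notin\{\alpha_0,\dots,\alpha_J\}$. Then \eqref{LM} is null controllable in some
time if and only if
\begin{equation}\label{crit}
a_1<\hat a\qquad\text{or}\qquad a_1<\alpha_j<a_2\ \text{ for some }j .
\end{equation}
If \eqref{crit} fails, no almost everywhere positive datum can be steered to zero. If
$(a_1,a_2)$ contains a break of order $\min_jm_j$, the infimum of the null control times
is $\max\{a_1,A-a_2\}$.
\end{theorem}

When $J=1$, an interior window works if it straddles the beginning or the end of the
fertile period. It fails if it lies strictly inside that period, however long it is. The
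assumptions hold for standard demographic laws.

\begin{proposition}\label{ex}
Let $\beta$ be piecewise polynomial with support $[\hat a,\bar a]$. Let
$\mu_1=c+c_1e^{\gamma a}$ on $(0,\bar a)$, with $c\ge0$ and $c_1,\gamma>0$. Then
{\bf(H4)} and {\bf(H5)} hold, the $\alpha_j$ being the ages at which the polynomial
changes.
\end{proposition}

\begin{corollary}\label{inh}
Under the assumptions of Theorem \ref{th4}, suppose that \eqref{crit} fails and that
$\Sigma<\infty$. Replace the birth law in \eqref{sys} by the inherited law
$y(x,0,s,t)=\int_0^A\beta(a)y(x,a,s,t)\,da$. Then, for every $(s_1,s_2)$, the minimal
null control time is $\Sigma$, the time at which the uncontrolled population vanishes.
\end{corollary}

\begin{remark}
Hypothesis {\bf(H5)} cannot be dropped. Let $k=\one_{(\hat a,\bar a)}$ and
$\hat a<a_1<a_2<\bar a$. For $v\in H^1$ with compact support in $(a_1,a_2)$, the profile
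$\psi=v'$ satisfies $C\T_\tau\psi=v(\bar a-\tau)$. The end of Subsection \ref{p3}, with
$q=1$, then gives null controllability for $T>3A$.
\end{remark}

\subsection{Proofs}

\begin{proof}[Proof of Theorem \ref{th4}]
The setting of Subsection \ref{sg} covers \eqref{LM}, with $D=(0,A)$, $\e=1$,
$\cO=(a_1,a_2)$, $H=L^2(D;\pi^2da)$ and $\tilde\kappa=1$. The proofs of Theorems
\ref{th1} and \ref{th2} use the size variable in only two places. One is the averaging
over $\rho$ in the proof of Proposition \ref{inv}, which is now omitted. The other is the
computation of the longest segment which misses $\cO$, which now gives
$T_*=\max\{a_1,A-a_2\}$. So both theorems hold for \eqref{LM}.

By {\bf(H4)}, $k\in BV$. If $(a_1,a_2)$ contains some $\alpha_j$, Theorem \ref{th1}(1)
applies. Moreover $\widehat k(\xi)=O(|\xi|^{-m-1})$ with $m=\min_jm_j$, by \eqref{ft}
below. Since $\pi$ is bounded below on each $[0,A-\delta]$, this gives \eqref{R}, and the
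minimal time follows from Theorem \ref{th1}(2).

The case $a_1<\hat a$ is due to \cite{MTZ}. Choose $\eps$ with
$a_1+\eps<\min\{a_2,\hat a\}$, and apply $\Theta$ to each cohort when it reaches the age
$a_1$. There are no births after time $A$, and $y(2A)=0$.

If \eqref{crit} fails, then $[a_1,a_2]$ lies in some $(\alpha_{j-1},\alpha_j)$ or in
$(\bar a,A)$. Let $V$ be a slightly larger interval. In the first case, $L^2(V)$ contains
no dormant profile by {\bf(H5)}. In the second, $C\T_\tau\psi=0$ for all $\psi\in L^2(V)$
and all $\tau\geq0$, so again there is none. Theorem \ref{th2} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ex}]
On $(0,\bar a)$, $\pi$ coincides with a positive entire function
$\sum_{i\ge0}b_ie^{(i\gamma-c)a}$, in which every $b_i\ne0$. This gives {\bf(H4)}. Let
$P\ne0$ be one of the polynomials, and let $\psi$ be as in {\bf(H5)}. By analytic
continuation,
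\[
\sum_{i\ge0}b_i\,e^{(i\gamma-c)\tau}\int P(a+\tau)\,e^{(i\gamma-c)a}\psi(a)\,da=0
\qquad\text{for all }\tau\in\R .
\]
Each integral is a polynomial in $\tau$. Letting $\tau\to-\infty$, we see that they
vanish one after another. Their coefficients of degree $\deg P$ give
$\int e^{(i\gamma-c)a}\psi\,da=0$ for all $i$. Hence $\psi=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{inh}]
For a.e. $\sigma_0$, the function
$(gy/\pi(0,\cdot))(x,a,G^{-1}(\sigma_0+t),t)$ solves \eqref{LM} as long as
$0<\sigma_0+t<\Sigma$, with a control supported in $\omega\times(a_1,a_2)$. Let
$T<\Sigma$ and $y_0>0$. Theorem \ref{th4}, applied for $0<\sigma_0<\Sigma-T$, shows that
$y(T)\ne0$. If $u=0$, the solutions with $\sigma_0<0$ start from zero, so
$y(\Sigma)=0$.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{inv}]
Near the break we use the coordinates $(r,\rho)$, where $\rho=\sigma-a$. Their Jacobian
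has modulus $1$, and $\T_t$ is the translation in $r$. Let $\theta\geq0$ be a nonzero
test function supported close to $\rho(z_*)$. For small $|r|$,
\[
h(r):=\int f(r,\rho)\theta(\rho)\,d\rho=h_0(r)+|r|^m\one_{\{\pm r>0\}}h_1(r),
\]
with $h_0,h_1$ smooth and $h_1(0)\ne0$. Let $\eps$ be small, and multiply $h$ by a cutoff
equal to $1$ on $[-4\eps,4\eps]$. Then $h$ has compact support and is smooth away from
$0$. The Fourier transform of a one-sided power gives
\begin{equation}\label{ft}
|\widehat h(\xi)|=c\,|\xi|^{-m-1}+O(|\xi|^{-m-2})\quad\text{as }|\xi|\to\infty,
\qquad c>0 .
\end{equation}
For $\varphi\in L^2(-4\eps,\eps)$, let $\psi=\varphi(r)\theta(\rho)$. For
$0\le t\le3\eps$, the profile $\T_t\psi$ is supported in $\cO$ and
\[
C\T_t\psi=\int h(r+t)\varphi(r)\,dr=:(\mathcal B\varphi)(t).
\]
By \eqref{ft}, $\mathcal B:L^2(-4\eps,\eps)\to H^{m+1}(0,3\eps)$ is bounded. It suffices
to prove that it is onto, since it then has a bounded right inverse. We use the
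compactness--uniqueness argument, as in \cite{BLR}.

The dual of $H^{m+1}(0,3\eps)$ consists of the $\Lambda\in H^{-m-1}(\R)$ supported in
$[0,3\eps]$. The function $\mathcal B^*\Lambda$ is the restriction of $h*\check\Lambda$
to $(-4\eps,\eps)$, where $\check\Lambda=\Lambda(-\,\cdot)$. The convolution
$h*\check\Lambda$ has compact support and is smooth outside $[-3\eps,0]$. Outside
$(-4\eps,\eps)$ it is bounded by $c\|\Lambda\|_{H^{-m-2}}$. So \eqref{ft} gives
\[
\|\Lambda\|_{H^{-m-1}}\le c\big(\|\mathcal B^*\Lambda\|_{L^2}
+\|\Lambda\|_{H^{-m-2}}\big).
\]
The last term is compact. Hence $\mathcal B^*$ has closed range and a finite dimensional
kernel.

If $\mathcal B^*\Lambda=0$, then $h*\check\Lambda\in C_c^\infty(\R)$, and
$\Lambda\in C_c^\infty(\R)$ by \eqref{ft}. Its derivative also lies in the kernel. So
$\Lambda$ solves a nontrivial linear differential equation with constant coefficients.
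As it has compact support, $\Lambda=0$. Thus $\mathcal B^*$ is injective with closed
range, and $\mathcal B$ is onto.
\end{proof}

\begin{proof}[Proof of Proposition \ref{two}]
Put $\lambda_j=\log(j+e)$. We use two classical facts
\cite[Theorems 1.3.5 and 1.3.8]{Hor}.
\begin{itemize}
\item Since $\sum_{j\geq1}1/(j\lambda_j^2)<\infty$, for each $\delta>0$ there is
$\varrho\in C_c^\infty(-\delta,\delta)$ with $\varrho\ge0$, $\int\varrho=1$ and
$|\varrho^{(j)}|\le M^{j+1}j!\,\lambda_j^{2j}$ for all $j$.
\item Since $\sum_{j\geq1}1/(j\lambda_j)=\infty$, the Denjoy--Carleman theorem applies to
smooth functions on a compact interval with $|\phi^{(j)}|\le M^{j+1}j!\,\lambda_j^{j}$.
Such a function is zero if all its derivatives of order $j\geq0$ vanish at one point.
\end{itemize}
We regularize in the first class, and \eqref{interp} will bring us into the second.
Below, $M$ may change from line to line and depend on $\delta$, but not on $j,\tau,t$.

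\smallbreak
\textbf{Step 1: regularization along the diagonal.} Let $0<\delta<\eta/4$ and
$I=[3\delta,\eta-\delta]$. For $\tau,t\in I$ define
\[
\Phi_\delta(\tau,t)=\int\varrho(r)\,\Phi(\tau-r,t-r)\,dr ,
\]
and define $\Psi_\delta$ in the same way. Then
$\|\partial_\tau^j\Psi_\delta\|\le M^{j+1}j!$, and
\[
\Phi_\delta(\tau,t)=\Psi_\delta(\tau,t)+e^{(t-2\delta)L}h_\delta(\tau),\qquad
h_\delta(\tau)=\int\varrho(r)\,e^{(2\delta-r)L}h(\tau-r)\,dr .
\]
By the spectral theorem, $\|L^ie^{t'L}\|\le i!\,\delta^{-i}$ for $t'\ge\delta$. We move
the derivatives onto the kernel $\varrho(r)e^{(2\delta-r)L}$ and use Leibniz's rule. This
gives
\begin{equation}\label{rough}
\|h_\delta^{(j)}(\tau)\|\le M^{j+1}j!\,\lambda_j^{2j},\qquad\tau\in I .
\end{equation}

\smallbreak
\textbf{Step 2: all derivatives vanish on the diagonal.} We claim that
\begin{equation}\label{flat}
(\partial_\tau^j\Phi_\delta)(t,t)=0\quad\text{in }\Omega',\qquad t\in I,\ j\ge0 .
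\end{equation}
This holds for $j=0$. Each $\partial_\tau^j\Phi_\delta(\tau,\cdot)$ solves the heat
equation in $\Omega'$. So for $\varphi\in C_c^\infty(\Omega')$ the function
$\langle\partial_\tau^j\Phi_\delta,\varphi\rangle$ is $C^1$ in $(\tau,t)$, and
\[
\frac d{dt}\big\langle(\partial_\tau^j\Phi_\delta)(t,t),\varphi\big\rangle
=\big\langle(\partial_\tau^{j+1}\Phi_\delta)(t,t),\varphi\big\rangle
+\big\langle(\partial_\tau^j\Phi_\delta)(t,t),L\varphi\big\rangle .
\]
Since $L\varphi$ is supported in $\Omega'$, the claim follows by induction.

\smallbreak
\textbf{Step 3: interpolation.} Let $v_j(\tau)=e^{(\tau-2\delta)L}h_\delta^{(j)}(\tau)$.
By \eqref{flat}, $v_j(\tau)=-(\partial_\tau^j\Psi_\delta)(\tau,\tau)$ in $\Omega'$. Hence
\[
\|v_j(\tau)\|_{L^2(\Omega')}\le M^{j+1}j!\,.
\]
Apply \eqref{interp} with $\omega_0=\Omega'$ and
$w=e^{(\tau-3\delta)L}h_\delta^{(j)}(\tau)$. Together with \eqref{rough}, it gives
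\[
\|v_j(\tau)\|\le M^{j+1}j!\,\lambda_j^{j},\qquad\tau\in I .
\]

\smallbreak
\textbf{Step 4: conclusion.} Fix $t\in I$. For $3\delta\le\tau\le t$,
\[
\partial_\tau^j\Phi_\delta(\tau,t)
=\partial_\tau^j\Psi_\delta(\tau,t)+e^{(t-\tau)L}v_j(\tau),
\]
and this has norm at most $M^{j+1}j!\,\lambda_j^j$. Let $\varphi\in C_c^\infty(\Omega')$.
By \eqref{flat} and the Denjoy--Carleman theorem, the function
$\tau\mapsto\langle\Phi_\delta(\tau,t),\varphi\rangle$ vanishes on $[3\delta,t]$. We let
$\delta\to0$ and use the continuity of $\Phi$.
\end{proof}

\section*{Conclusion}

For the diffusive Lotka--McKendrick equation, the usual hypothesis $a_1<\hat a$ is not
necessary for null controllability, but it cannot simply be deleted. Under the
assumptions of Theorem \ref{th4}, the only substitute is a break of the net fertility
inside the control window. With a random size at birth and $k\in BV$, a break in the
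control region replaces all the geometric conditions of \cite{Sim}. If also
$\Sigma<\infty$ and \eqref{R} holds, the minimal time is $T_*$. Size can also restore
controllability through a resonance between ageing and growth, as in Theorem \ref{th3}.

We have not treated birth kernels which are not of product form, apart from Corollary
\ref{inh}. We also leave open windows which end exactly at a break, fertilities which are
smooth but not analytic in the control region, and a general criterion for analytic
fertilities with dormant profiles.

\begin{thebibliography}{99}

\bibitem{AA} B. Ainseba and S. Ani\c{t}a, Local exact controllability of the
age-dependent population dynamics with diffusion, \emph{Abstr. Appl. Anal.} 6 (2001),
357--368.

\bibitem{BLR} C. Bardos, G. Lebeau and J. Rauch, Sharp sufficient conditions for the
observation, control, and stabilization of waves from the boundary, \emph{SIAM J. Control
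Optim.} 30 (1992), 1024--1065.

\bibitem{BM} N. Burq and I. Moyano, Propagation of smallness and control for heat
equations, \emph{J. Eur. Math. Soc.} 25 (2023); arXiv:1912.07402 (numbering of the arXiv
version).

\bibitem{CZZ} F. W. Chaves-Silva, X. Zhang and E. Zuazua, Controllability of evolution
equations with memory, \emph{SIAM J. Control Optim.} 55 (2017), 2437--2459.

\bibitem{CL} J.-M. Coron and P. Lissy, Local null controllability of the
three-dimensional Navier--Stokes system with a distributed control having two vanishing
components, \emph{Invent. Math.} 198 (2014), 833--880.

\bibitem{HT} N. Hegoburu and M. Tucsnak, Null controllability of the Lotka--McKendrick
system with spatial diffusion, \emph{Math. Control Relat. Fields} 8 (2018), 707--720.

\bibitem{Hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential
Operators I}, 2nd ed., Springer, 1990.

\bibitem{IP} S. Ivanov and L. Pandolfi, Heat equation with memory: lack of
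controllability to rest, \emph{J. Math. Anal. Appl.} 355 (2009), 1--11.

\bibitem{MTZ} D. Maity, M. Tucsnak and E. Zuazua, Controllability and positivity
constraints in population dynamics with age structuring and diffusion, \emph{J. Math.
Pures Appl.} 129 (2019), 153--179.

\bibitem{MTZ2} D. Maity, M. Tucsnak and E. Zuazua, Controllability of a class of infinite
dimensional systems with age structure, \emph{Control Cybernet.} 48 (2019), no. 2.

\bibitem{Olive} G. Olive, Compactness-uniqueness method for null controllability,
arXiv:2611.14790 (2026).

\bibitem{PW} K. D. Phung and G. Wang, Quantitative unique continuation for the semilinear
heat equation in a convex domain, \emph{J. Funct. Anal.} 259 (2010), 1230--1247.

\bibitem{Sim} Y. Simpor\'e, Null controllability of size-age dependent population
dynamics models, arXiv:2408.05291 (2024).

\bibitem{SB} Y. Simpor\'e and U. Biccari, Controllability and positivity constraints in
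population dynamics with age, size structuring and diffusion, arXiv:2209.04018 (2022).

\bibitem{Tit} E. C. Titchmarsh, The zeros of certain integral functions, \emph{Proc.
London Math. Soc.} (2) 25 (1926), 283--302.

\bibitem{Webb} G. F. Webb, Population models structured by age, size, and spatial
position, in \emph{Structured Population Models in Biology and Epidemiology}, Lecture
Notes in Math. 1936, Springer, 2008, 1--49.

\end{thebibliography}

\end{document}
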